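# The Cost of Adaptivity for Exponential Mechanisms Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who selects exponential mechanisms *adaptively* can cause more privacy loss than one who commits in advance. Dong, Durfee and Rogers (2020) discovered this gap, conjectured that it collapses as the number $k$ of rounds grows, and asked for a strong bound on it. We determine the gap with its leading constant. Within any fixed number of standard deviations of the typical loss, $k$ adaptive rounds cost as much as $k+\theta\ln k+O(1)$ non-adaptive rounds. The constant $\theta>0$ is explicit and tends to $1/9$ as the per-round parameter $\varepsilon$ tends to $0$. The gap in $\delta$ therefore vanishes, but for fixed $\varepsilon$ and $\delta$ the gap in the total privacy parameter *diverges*. The proof treats the analyst as a risk-sensitive agent and constructs utilities that rationalize its behavior.

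## 1. Introduction

Private algorithms are assembled from simple parts, and composition theorems say how much privacy the assembly retains. For general differentially private mechanisms, the optimal theorem is the same whether or not each part is chosen after seeing the previous outputs (Kairouz et al., 2015).

The exponential mechanism (McSherry & Talwar, 2007), the standard tool for private selection, behaves differently. Dong et al. (2020) showed that its optimal adaptive and non-adaptive bounds differ, and left the size of the difference open. For fixed $\varepsilon$ and $\delta$, their concentration bounds locate the adaptive privacy parameter only within a window of order $\sqrt k$.

Our approach has a parallel in inverse reinforcement learning. Lazzati and Metelli (2025) explain history-dependent behavior by a utility of the accumulated reward. They then reverse the planning question: given a behavior, which utilities make it nearly optimal? In our setting the reward is the privacy loss, and an adaptive analyst is an agent that remembers it. We do not solve this agent's planning problem. We fix a simple feedback rule and fit utilities for which it is nearly optimal. These utilities certify both the upper and the lower bound.

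**Contributions.**

- We model the analyst as a risk-sensitive agent and express the value of a round through a *risk density* (Section 3).
- We construct two sequences of utilities that enclose the adaptive optimum (Section 4).
- We determine the gap in $\delta$ uniformly over all privacy levels, and deduce the gaps in rounds and in the privacy parameter (Section 5).

All proofs are in Appendices A–C.

## 2. Preliminaries

**Notation.** Fix any $\bar\varepsilon>0$ and let $\varepsilon\in(0,\bar\varepsilon]$. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $\bar\varepsilon$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Differential privacy.** Let $P,Q$ be the output laws of a mechanism on two neighboring datasets. Its *privacy loss* is $L=\ln(dP/dQ)$, sampled under $P$. The mechanism is $(x,\delta)$-differentially private exactly when $\mathbb E(1-e^{x-L})_+\le\delta$ for all ordered pairs of neighbors.

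**Composition.** A mechanism has *$\varepsilon$-bounded range* if, for each pair of neighbors, $L$ lies in an interval of length $\varepsilon$. The exponential mechanism with parameter $\varepsilon$ has this property (Durfee & Rogers, 2019). Let $\delta_k^{\rm ad}(x)$ be the least $\delta$ valid for every adaptive composition of $k$ such mechanisms. Let $\delta_k^{\rm na}(x)$ be the least $\delta$ valid when all $k$ are fixed in advance.

**Compatibility.** Following Lazzati and Metelli (2025), the *(non)compatibility* of a utility with a policy is the optimal expected utility of the return minus the expected utility that the policy attains.

## 3. The Analyst as a Risk-Sensitive Agent

We measure losses in units of $\varepsilon$. An *action* $t\in[0,1]$ yields a reward $X_t\in\{t,t-1\}$ with
$$\mathbb P(X_t=t)=q(t):=\frac{e^\varepsilon-e^{\varepsilon t}}{e^\varepsilon-1}.$$
A bounded random variable $X$ is *fair* if $\mathbb Ee^{-\varepsilon X}=1$. Every $X_t$ is fair. Write $T_XV(y)=\mathbb EV(y+X)$, $T_t=T_{X_t}$ and $TV=\sup_tT_tV$. Define
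$$U(y)=\frac{(1-e^{-\varepsilon y})_+}{\varepsilon},\qquad A_k=T^kU,\qquad N_k=\sup_{t_1,\dots,t_k}T_{t_1}\cdots T_{t_k}U.$$

A utility is *admissible* if it is a convex function of $e^{-\varepsilon y}$. The utility $U$ is admissible, and both $T_X$ and $T$ preserve admissibility. By Jensen's inequality, $T_XV\ge V$ for admissible $V$ and fair $X$. The next statement is the reduction of Dong et al. (2020) in our notation.

**Proposition 3.1.** *We have $\delta_k^{\rm ad}(x)=\varepsilon A_k(-x/\varepsilon)$ and $\delta_k^{\rm na}(x)=\varepsilon N_k(-x/\varepsilon)$.*

**Example 3.2.** In the limit $\varepsilon\to0$, we have $U(y)=y_+$ and $q(t)=1-t$. With one round left and wealth $y\in[-1,1]$, the best action is $t=(1-y)/2$, so a poorer agent takes a longer shot. For two rounds this gives $A_2(0)=5/16$, while $N_2(0)=8/27$.

For $V\in C^2$, we call $DV:=V''+\varepsilon V'$ its *risk density*. It determines the value of every fair gamble.

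**Proposition 3.3.** *For fair $X$, the kernel $K_X(u)=\mathbb EU(X-u)-U(-u)$ is nonnegative and vanishes outside the convex hull of the support of $X$. For every $V\in C^2$,*
$$T_XV(y)-V(y)=\int K_X(u)\,DV(y+u)\,du.\tag{1}$$

**The risk-neutral action.** The normalized mean $M(t)=\mathbb EX_t/\varepsilon$ is largest at $t_*=\varepsilon^{-1}\ln((e^\varepsilon-1)/\varepsilon)$. A subscript $*$ refers to this action. Put
$$q_*=\frac1{1-e^{-\varepsilon}}-\frac1\varepsilon,\quad v=q_*(1-q_*),\quad b=\frac{q_*-1/2}{\varepsilon},\quad \kappa=\frac{b^2}{2v},\quad \theta=\frac{\kappa}{M_*}.$$
As $\varepsilon\to0$, the tuple $(v,M_*,b,\kappa,\theta)$ tends to $(\frac14,\frac18,\frac1{12},\frac1{72},\frac19)$.

## 4. Compatible Utilities

### 4.1 Challenges and Solution

This subsection motivates the construction and is not used in the proofs.

**Moments cannot detect the gap.** A Rényi divergence corresponds to an exponential utility. Each $T_t$ multiplies such a utility by a number, so some constant policy is exactly compatible with it. The gap must come from a risk attitude that varies with wealth.

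**The incompatibility is a harmonic sum.** Let $g=DV$ vary slowly. By (1), playing $t_*+d$ instead of $t_*$ gains about $bdg'-d^2g/2$. The one-round (non)compatibility of $V$ with $t_*$ is therefore about $b^2g'^2/(2g)$. With $n$ rounds left, $g$ is nearly Gaussian with variance $vn$. At $z$ standard deviations from its center, the gain is about $\kappa z^2g/n$. Summing over $n$ suggests a logarithm.

**The tails need separate care.** A correction that absorbs the approximation errors makes the risk density negative in one tail. We use admissibility to show that the comparison cannot first fail there.

### 4.2 Construction

Let $\xi,\xi'$ be the rewards of two uniformly random actions, and let $S_n$ be a sum of $n$ copies of $X_{t_*}$, all independent. Our reference utility is
$$R_n(y)=\mathbb EU(y+\xi+\xi'+S_n).$$
The two random rounds smooth out the lattice. From the definition,
$$U\le R_n\le R_{n+1}=T_*R_n,\qquad R_n\le N_{n+2}\le A_{n+2}.\tag{2}$$

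Set $m=\varepsilon M_*$ and $\Lambda=16/\varphi(9)$. Define
$$z=z_n(y)=\frac{y+mn}{\sqrt{vn}},\qquad \phi_n(y)=\frac{\varphi(z)}{\sqrt{vn}},\qquad w(z)=\frac1{1+z^2},$$
$$G_n^\pm=\kappa(\ln n+z^2)\phi_n\mp\Lambda n^{-3/4}\varphi(z),\qquad B_n=n^{-3/4}w(z),$$
$$V_n^\pm=R_n+G_n^\pm\pm B_n.$$
These utilities are fitted to the feedback rule
$$t=t_*-\frac{bz}{\sqrt{vn}}\quad\text{if }z^2\le\ln n,\qquad t=t_*\quad\text{otherwise}.\tag{3}$$

Call an action *weak* if $M(t)\le M_*/4$. A *move* is either some $X_t$ or the sum of independent rewards of two weak actions. Moves of the second kind are needed only to bound $N_k$.

**Proposition 4.1.** *There is $n_0=n_0(\bar\varepsilon)$ such that the following hold for all $n\ge n_0$.*

*(a) $TV_n^-\ge V_{n+1}^-$, and rule (3) achieves this inequality.*

*(b) If $V\le V_n^+$ is admissible and equals $U$ outside a bounded set, then $T_XV\le V_{n+1}^+$ for every move $X$.*

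*(c) With $j=\lceil\ln^3n\rceil$, we have $V_n^-\le R_{n+j}$ and $U\le V_n^+\le R_{n+j}+2n^{-3/4}$.*

Thus rule (3) secures $V^-$, and no analyst can exceed $V^+$. The two differ by only $O(n^{-3/4})$.

**Proposition 4.2.** *Uniformly in $y\in\mathbb R$ and $k\ge1$,*
$$A_k=R_k+\kappa\,\phi_k\ln k+O(k^{-1/2}),\qquad N_k=R_k+O(k^{-1/2}).$$

## 5. The Cost of Adaptivity

Let $\mu=\varepsilon^2M_*$, the largest expected privacy loss of one round.

**Theorem 5.1.** *For all $\varepsilon\in(0,\bar\varepsilon]$, $k\ge1$ and $x\in\mathbb R$, with $z=(k\mu-x)/(\varepsilon\sqrt{vk})$,*
$$\left|\delta_k^{\rm ad}(x)-\delta_k^{\rm na}(x)-\frac{\varepsilon\kappa\,\varphi(z)\ln k}{\sqrt{vk}}\right|\le\frac{C\varepsilon}{\sqrt k}.$$

On the $\delta$ scale, the conjectured collapse therefore holds, and the largest gap has exact order $\varepsilon\ln k/\sqrt k$. Since $C$ does not depend on $\varepsilon$, the theorem also covers a fixed total budget. For $\varepsilon=2a/\sqrt k$ with $a$ and $x$ fixed, the gap is
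$$(1+o(1))\,\frac a{18}\,\varphi\Big(\frac xa-\frac a2\Big)\frac{\ln k}{k}.$$
On two other natural scales, the gap is unbounded.

**Corollary 5.2 (rounds).** *For each $Z>0$ there are integers $J,k_0$, depending only on $Z$ and $\bar\varepsilon$, such that for $k\ge k_0$ and $|z|\le Z$,*
$$\delta^{\rm na}_{k+\lfloor\theta\ln k\rfloor-J}(x)\le\delta_k^{\rm ad}(x)\le\delta^{\rm na}_{k+\lfloor\theta\ln k\rfloor+J}(x).$$

**Corollary 5.3 (privacy parameter).** *Fix $\varepsilon>0$ and $\delta\in(0,1)$. Let $x_k^{\rm ad}=\inf\{x:\delta_k^{\rm ad}(x)\le\delta\}$, and define $x_k^{\rm na}$ likewise. Then*
$$x_k^{\rm na}=k\mu+\varepsilon\sqrt{vk}\,\Phi^{-1}(1-\delta)+O_{\varepsilon,\delta}(1),$$
$$x_k^{\rm ad}-x_k^{\rm na}=\frac{(2q_*-1)^2}{8q_*(1-q_*)}\ln k+O_{\varepsilon,\delta}(1).$$

Adaptivity leaves the terms of order $k$ and $\sqrt k$ unchanged. It adds a logarithmic term whose coefficient is positive for every $\varepsilon$ and is asymptotic to $\varepsilon^2/72$ as $\varepsilon\to0$.

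## 6. Related Work

**Composition.** The closest work is Dong et al. (2020). The two-point reduction, the adaptive recursion, an efficient formula for the non-adaptive optimum and the existence of a gap are theirs. Cesar and Rogers (2021) showed that bounded range implies $\varepsilon^2/8$-concentrated differential privacy, which is a moment bound. Dong, Roth and Su (2022) proved central limit theorems for composition with fixed dominating pairs. We know of no earlier determination of the order of the gap.

**Utilities and control.** Adding the accumulated reward to the state is the method of Bäuerle and Rieder (2014). We take the risk-sensitive viewpoint and the notion of compatibility from Lazzati and Metelli (2025), although we use none of their theorems. Valuing small gambles through derivatives of a utility goes back to Pratt (1964).

**Techniques.** Bolthausen (1982) showed that dependence on the past can introduce a logarithm into the martingale central limit theorem. Wagner, Shende and Altuğ (2020) switch between inputs of equal mean and different variance to improve feedback codes. Here the best mean is attained by a single action, so every deviation has a cost. Barrier functions, touching arguments, Lindeberg's replacement method and Glaeser's inequality are standard tools.

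## 7. Conclusion

Remembering the accumulated loss is worth logarithmically many rounds of the exponential mechanism. Two limitations remain. Our remainder constants are not explicit, so the result is not a numerical accountant. The remainder is also additive, so it does not determine the *ratio* $\delta_k^{\rm ad}/\delta_k^{\rm na}$ in the large-deviation range. That range and the case of unequal parameters are natural next questions.

## A. Additional Results and Proofs for Section 3

**Proof of Proposition 3.1.** Given the past, the normalized loss $Y$ of a round is fair and lies in an interval of length one. Fairness forces that interval to contain $0$, so it is $[t-1,t]$ for some $t\in[0,1]$. Bounding a convex function of $e^{-\varepsilon Y}$ by its chord gives $T_YV\le T_tV$ for admissible $V$. Losses add over rounds, and $(1-e^{x-L})_+=\varepsilon U((L-x)/\varepsilon)$. Backward induction gives both upper bounds.

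Conversely, for $0<t<1$, $\varepsilon X_t$ is the loss of a two-outcome mechanism whose log-odds on the two datasets differ by $\varepsilon$. This is an exponential mechanism, and a data-independent offset in its score sets $t$. The endpoints follow by continuity. ∎

**Proof of Proposition 3.3.** Nonnegativity is Jensen's inequality. For $u$ above the support of $X$, both terms of $K_X(u)$ vanish. For $u$ below it, they agree by fairness.

Choose $a$ below the support. Variation of constants gives, for $s\ge a$,
$$V(y+s)=\alpha+\beta e^{-\varepsilon s}+\int_a^\infty U(s-u)\,DV(y+u)\,du,$$
where $\alpha,\beta$ do not depend on $s$. Take the expectation at $s=X$ and subtract the value at $s=0$. ∎

For a move $X$, put $d=t-t_*$ if $X=X_t$, and $d=1$ if $X$ is a pair of weak actions. Write $K_t=K_{X_t}$.

**Lemma A.1.**

*(i) The numbers $t_*,1-t_*,v,M_*,b,\kappa$ lie in $[c,C]$. If $t$ is not weak, then $\operatorname{Var}X_t\ge c$.*

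*(ii) $\int(K_t-K_*)=-d^2/2+O(|d|^3)$ and $\int u(K_t-K_*)(u)\,du=bd+O(d^2)$.*

*(iii) For every move, $K_X$ is supported in $[-2,2]$, $|K_X-K_*|\le C|d|$, and $\int(K_X-K_*)\le-cd^2$.*

*Proof.* Applying (1) to $V(y)=y$ gives $\int K_X=\mathbb EX/\varepsilon$. We have
$$M=\frac{t-1+q}{\varepsilon},\qquad M''=q'\in[-e^\varepsilon,-e^{-\varepsilon}],\qquad M'''=q''=\varepsilon q'.$$
Also $M(0)=M(1)=0$ and $q'(t_*)=-1$, so $M'(t_*)=0$ and $M''(t_*)=-1$. This proves the first expansion in (ii).

The numbers in (i) are positive and extend continuously to positive limits at $\varepsilon=0$. For $b$, use $q_*-\frac12=\frac12\coth(\varepsilon/2)-1/\varepsilon>0$. Since $|M'|\le C$, an action that is not weak lies in $[c,1-c]$. Then $q(t)$ is bounded away from $0$ and $1$, which proves (i).

Next, let
$$F(t)=\int uK_t(u)\,du=q(t)\int_0^1(t-s)U(s)\,ds+\int_0^{1-t}sU(s)\,ds.$$
This formula shows $|F''|\le C$. Applying (1) to $y^2/2$ gives $\frac12[q(1-q)+\varepsilon^2M^2]=M+\varepsilon F$. Differentiating at $t_*$ yields $F'(t_*)=b$, which completes (ii).

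For $X=X_t$, part (iii) follows because $U$ and $q$ are Lipschitz and $M''\le-c$. For a weak pair, use $0\le K_X\le2$ and $\int K_X\le M_*/2$. ∎

## B. Additional Results and Proofs for Section 4

Write $\ell=\ln n$ and $\rho=n^{-7/4}w(z)$. The symbol $\widetilde O$ hides fixed powers of $\ell$. All asymptotics are for $n\to\infty$, uniformly in $\varepsilon\le\bar\varepsilon$ and in the stated range of $y$.

### B.1 Lemmas on the Reference Utility and Its Corrections

Let $S$ be a sum of independent rewards $X_{t_i}$. The risk density of $\mathbb EU(\cdot+S+\xi+\xi')$ is the probability density $g$ of $-(S+\xi+\xi')$. For $S=S_n$ we denote it by $g_n=DR_n$.

**Lemma B.1.**

*(i) If at least $n\ge1$ of the $t_i$ are not weak, then $\|g''\|_\infty\le Cn^{-3/2}$.*

*(ii) Everywhere, $g_n+|g_n'|\le Ce^{-cz^2}$. For $|z|\le2\ell$,*
$$g_n=\phi_n\big(1+\widetilde O(n^{-1/2})\big),\qquad g_n'=\phi_n\Big(-\frac z{\sqrt{vn}}+\widetilde O(n^{-1})\Big).$$

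*Proof.* The density $f$ of $\xi$ equals $q(u)$ on $[0,1]$ and $1-q(u+1)$ on $[-1,0]$. It is continuous and satisfies $\sum_{i\in\mathbb Z}f(u+i)=1$. Moreover, $f'(u)=\chi(u+1)-\chi(u)$ almost everywhere, where $\chi=-q'\mathbf 1_{[0,1]}$ is a probability density bounded by $C$.

Let $p$ be the mass function of $S$, which lives on a translate of $\mathbb Z$. Put $\Delta p(a)=p(a+1)-p(a)$. The function $s\mapsto g(-s)$ and its first two derivatives are
$$\sum_ap(a)\,(f*f)(s-a),\quad \sum_a\Delta p(a)\,(f*\chi)(s-a),\quad \sum_a\Delta^2p(a)\,(\chi*\chi)(s-a).$$
Only terms with $|s-a|\le2$ contribute. The first two sums are convex combinations, and the weights of the third sum to at most $C$.

For (i), Lemma A.1(i) gives $|\mathbb Ee^{i\omega S}|\le e^{-cn\omega^2}$ on $[-\pi,\pi]$. Fourier inversion then bounds $|\Delta^2p|$ by $\int\omega^2e^{-cn\omega^2}d\omega\le Cn^{-3/2}$.

For (ii), $p$ is binomial. If $a$ corresponds to $i$ successes, put $\zeta=(i-nq_*)/\sqrt{vn}$. The contributing terms at $s=-y$ have $\zeta=-z+O(n^{-1/2})$. Hoeffding's inequality gives the global bound. For $|\zeta|\le3\ell$, Stirling's formula gives $p(a)=(vn)^{-1/2}\varphi(\zeta)(1+\widetilde O(n^{-1/2}))$, and
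$$\frac{p(a+1)}{p(a)}=\frac{(n-i)q_*}{(i+1)(1-q_*)}=1-\frac{\zeta}{\sqrt{vn}}+\widetilde O(n^{-1}).$$
Substituting these into the two convex combinations proves the claim. ∎

By (1), $R_{n+1}-R_n=\int K_*(u)g_n(\cdot+u)\,du$. Hence $\|R_{n+1}-R_n\|_\infty=O(n^{-1/2})$. For $|z|\le\ell$ and $0\le j\le\lceil\ell^3\rceil$, we also get
$$R_{n+j}-R_n=jM_*\phi_n\big(1+\widetilde O(n^{-1/2})\big).\tag{4}$$

**Lemma B.2.** *For large $n$ and all $y$,*
$$\pm\Big(V_{n+1}^\pm-T_*V_n^\pm-\frac{\kappa z^2\phi_n}{n}\Big)\ge\frac\rho6.$$

*Proof.* The reference terms cancel by (2). Treat $n$ as real and let $\mathcal H=\partial_n-m\partial_y-\frac v2\partial_y^2$. For smooth $f$,
$$\mathcal H\big(n^{-\alpha}f(z)\big)=-n^{-\alpha-1}\big(\alpha f+\tfrac12zf'+\tfrac12f''\big).$$
It follows that
$$\mathcal H\big((\ln n+z^2)\phi_n\big)=\frac{z^2\phi_n}{n},\qquad \mathcal H\big(n^{-3/4}\varphi(z)\big)=-\tfrac14n^{-7/4}\varphi(z).$$
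Using $zw'=-2w+2w^2$ and $w''\le6w^2$, we obtain
$$\mathcal H\big(B_n-\Lambda n^{-3/4}\varphi\big)\ge n^{-7/4}\big(\tfrac14w-4w^2+\tfrac14\Lambda\varphi\big)\ge\frac\rho5.$$
The last step uses $\Lambda\varphi/4\ge4$ for $|z|\le9$, and $w<1/80$ otherwise.

It remains to pass to discrete steps. Write $G_n^\pm\pm B_n=E(n,s)$ with $s=y+mn$, so that $\mathcal H=\partial_n-\frac v2\partial_s^2$. By Taylor's theorem,
$$E(n+1,s+m)-\mathbb E\,E(n,s+X_{t_*})$$
differs from $\mathcal HE(n,s)$ by at most a constant times the local supremum of $|\partial_n^2E|+|\partial_n\partial_sE|+|\partial_s^3E|$. This supremum is $O(\ell n^{-2}w)=o(\rho)$. ∎

Direct differentiation also gives
$$|DG_n^\pm|\le C\ell n^{-1/2}(1+|z|)^6\phi_n,\qquad |\partial_yDG_n^\pm|+|\partial_nDG_n^\pm|\le C\ell n^{-1}(1+|z|)^6\phi_n,\tag{5}$$
$$|DB_n|\le Cn^{-5/4},\qquad |\partial_yDB_n|\le C\rho w,\qquad |\partial_nDB_n|\le C\rho\,(w+n^{-1/2}).\tag{6}$$
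Finally, $DB_n\ge0$ for $z\le-1$, because $w'$ and $w''$ are positive there.

### B.2 Lemmas on Compatibility

For a move $X$, define its gain over the risk-neutral action by
$$\Gamma_X^\pm(y)=T_XV_n^\pm(y)-T_*V_n^\pm(y)=\int(K_X-K_*)(u)\,DV_n^\pm(y+u)\,du.$$
Abbreviate $\phi=\phi_n(y)$.

**Lemma B.3 (center).** *If $z^2\le\ell$, then $\sup_X\Gamma_X^\pm(y)=\kappa z^2\phi/n+o(\rho)$. Rule (3) attains this value up to $o(\rho)$.*

*Proof.* Put $g=DV_n^\pm$ and $\lambda=-z/\sqrt{vn}$. By Lemma B.1, (5) and (6), for $|u|\le2$,
$$|g(y)-\phi|\le\eta\phi,\qquad |g'(y+u)-\lambda\phi|\le\eta\phi\,n^{-1/2},$$
where $\eta=\widetilde O(n^{-1/2})+O(n^{-5/4}/\phi)$. Since $c/n\le\phi\le C/\sqrt n$, we have $\eta=o(1)$ and $\eta\phi=\widetilde O(n^{-1})$.

Lemma A.1(iii) now gives $\Gamma_X^\pm\le\phi\,(-cd^2+C|d|\sqrt{\ell/n})$. The gain is thus negative unless $|d|=O(\sqrt{\ell/n})$. In particular, it is negative for weak pairs. For $|d|=O(\sqrt{\ell/n})$, Lemma A.1(ii) gives
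$$\Gamma_X^\pm=\phi\,(b\lambda d-d^2/2)+\widetilde O(n^{-2}).$$
The main term is largest at $d=b\lambda$, which is a valid action for large $n$. Its value there is $\kappa z^2\phi/n$. Since $w\ge1/(1+\ell)$, the remainder is $o(\rho)$. ∎

For $z^2\ge\ell-1$ and each fixed $i$, we have $(1+|z|)^i\varphi(z)=\widetilde O(n^{-1/2})w(z)$. Therefore
$$\ell\,n^{-1}(1+|z|)^6\phi_n=o(\rho)\qquad\text{when }z^2\ge\ell-1.\tag{7}$$

**Lemma B.4 (tails).** *Let $z^2>\ell$ and $h=DV_{n+1}^+$. Suppose that*
$$\int_0^rU(r-u)\,h(y+u)\,du\ge0\qquad\text{for every }r>0.\tag{8}$$
*Then $\Gamma_X^+(y)\le o(\rho)$, uniformly over moves.*

*Proof.* Letting $r\to0$ in (8) shows that $h(y)\ge0$. We claim that, for $|u|\le2$,
$$|DV_n^+(y+u)-h(y)|\le C|z|\phi/\sqrt n+o(\rho).$$
The terms $G^+$ and $B$ contribute $o(\rho)$ by (5)–(7), since $w\le1/\ell$. As $g_{n+1}=T_*g_n$, the reference term contributes at most $3\sup_{|u|\le2}|g_n'(y+u)|$. By Lemma B.1, this is $O(|z|\phi/\sqrt n)$ for $|z|\le\ell$ and $o(\rho)$ otherwise. The claim and Lemma A.1(iii) give
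$$\Gamma_X^+\le-cd^2h(y)+C|d|\,|z|\phi/\sqrt n+o(\rho).\tag{9}$$

If $h(y)\ge\phi/2$, maximizing over $d$ bounds (9) by $Cz^2\phi/n+o(\rho)$, which is $o(\rho)$ by (7). If $|z|>\ell$, then $|z|\phi/\sqrt n=o(\rho)$ and we are again done.

It remains to treat the case $h(y)<\phi/2$ and $|z|\le\ell$. Put $r=\sqrt{vn}$ and $\psi=DB_{n+1}$. By Lemma B.1 and (5),
$$h(y+u)=(1+o(1))\,\phi_n(y+u)+\psi(y+u),\qquad 0\le u\le r.$$
Hence $\psi(y)<-\phi/3$, which forces $z>\sqrt\ell$. Using (6) and $\phi_n(y+u)\le\phi e^{-zu/r}$, we get
$$h(y+u)\le2\phi e^{-zu/r}-\phi/3+Cr\rho/z^2,\qquad 0\le u\le r.$$
On $[0,r]$, the function $U$ is increasing and concave with $U(0)=0$. The probability density proportional to $U(r-u)$ is therefore at most $2/r$. So (8) implies
$$0\le4\phi/z-\phi/3+Cr\rho/z^2.$$
For large $n$ we have $z\ge24$, and thus $z\phi/\sqrt n\le C\rho/z=o(\rho)$. Substituting into (9) completes the proof. ∎

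### B.3 Proofs for Section 4

**Proof of Proposition 4.1.** (a) For $z^2\le\ell$, combine Lemmas B.2 and B.3. Otherwise rule (3) plays $t_*$, and the claim follows from Lemma B.2 and (7).

(b) The function $T_XV$ is admissible and equals $U$ outside a bounded set. Hence $T_XV-V_{n+1}^+$ is continuous and tends to $0$ at $\pm\infty$. Suppose it is positive somewhere, and let $y$ be a global maximizer. For every fair $Y$, maximality and admissibility give
$$T_YV_{n+1}^+(y)-V_{n+1}^+(y)\ge T_YT_XV(y)-T_XV(y)\ge0.$$
Take $Y$ supported on $\{-a,r\}$ with $a,r>0$, and let $\pi=\mathbb P(Y=r)$. Then $K_Y(u)=\pi U(r-u)$ on $[0,r]$, and $0\le K_Y\le\pi U(r+a)$ on $[-a,0]$. Apply (1), divide by $\pi$ and let $a\to0$. This yields (8).

Lemma B.3 or Lemma B.4 now gives $\Gamma_X^+(y)\le\kappa z^2\phi/n+o(\rho)$. By Lemma B.2,
$$T_XV(y)\le T_XV_n^+(y)\le V_{n+1}^+(y),$$
which is a contradiction.

(c) For large $n$ we have $G_n^+\ge0$, so $V_n^+\ge R_n\ge U$. If $|z|\le\ell$, then $G_n^\pm\le C\ell^2\phi_n\le R_{n+j}-R_n$ by (4). If $|z|>\ell$, then $G_n^\pm\le B_n$. In both cases $G_n^\pm\le R_{n+j}-R_n+B_n$, which gives the two upper bounds. ∎

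**Proof of Proposition 4.2.** Since $U$ is $1$-Lipschitz and each reward lies in $[-1,1]$, bounded $k$ is covered by enlarging the constants. Assume $k$ is large.

*Adaptive analysts.* Parts (c) and (b) of Proposition 4.1 give $A_k\le V_{k+n_0}^+$ by induction. Put $j_0=\lceil\ln^3n_0\rceil+2$. Part (c) and (2) give $V_{n_0}^-\le A_{n_0+j_0}$, and part (a) propagates this inequality. Thus
$$V_{k-j_0}^-\le A_k\le V_{k+n_0}^+.$$
By definition, $V_n^\pm=R_n+\kappa\phi_n\ln n+O(n^{-1/2})$ uniformly in $y$. Changing $n$ by a constant changes $R_n+\kappa\phi_n\ln n$ by $O(n^{-1/2})$. This proves the first expansion.

*Non-adaptive analysts.* By (2), $N_k\ge R_{k-2}\ge R_k-O(k^{-1/2})$. For the reverse inequality, fix $t_1,\dots,t_k$ and note that the operators $T_{t_i}$ commute.

Suppose first that at least $k/2$ actions are weak. Forming $\lfloor k/4\rfloor$ weak pairs turns the sequence into $k'=k-\lfloor k/4\rfloor$ moves. Parts (b) and (c) of Proposition 4.1 then give
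$$T_{t_1}\cdots T_{t_k}U\le V_{n_0+k'}^+\le R_k+O(k^{-3/4}).$$

Otherwise, bound $U$ by $R_0$ and replace the actions by $t_*$ one at a time, ending at $R_k$. Replacing $t_i$ lowers the value by $\int(K_{t_i}-K_*)(u)\,g(y+u)\,du$, where $g$ is the density of Lemma B.1 for the other $k-1$ actions. At least $k/2-1$ of these are not weak, so $\|g''\|_\infty\le Ck^{-3/2}$.

Since $g\ge0$ on $\mathbb R$, Taylor's theorem gives Glaeser's inequality $g'^2\le2g\|g''\|_\infty$. By Lemma A.1(iii), each replacement therefore lowers the value by at most
$$-cd^2g(y)+C|d|\big(|g'(y)|+\|g''\|_\infty\big)\le C\|g''\|_\infty\le Ck^{-3/2}.$$
Summing over the $k$ replacements proves the second expansion. ∎

## C. Proofs for Section 5

**Proof of Theorem 5.1.** Subtract the two expansions of Proposition 4.2 at $y=-x/\varepsilon$ and apply Proposition 3.1. ∎

**Proof of Corollary 5.2.** For $|z|\le Z$, large $k$ and $0\le j\le\ln^3k$, Proposition 4.2 and (4) give
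$$N_{k+j}-A_k=M_*\phi_k\,(j-\theta\ln k)+O(k^{-1/2}).$$
Here $M_*\phi_k\ge c\varphi(Z)k^{-1/2}$. The right side therefore has the sign of $j-\theta\ln k$ once $|j-\theta\ln k|$ exceeds a constant depending on $Z$ and $\bar\varepsilon$. ∎

**Proof of Corollary 5.3.** Constants may now depend on $\varepsilon$ and $\delta$. If $\mathcal E$ is an independent standard exponential variable, then $\varepsilon U(y)=\mathbb P(\mathcal E<\varepsilon y)$. Apply the Berry–Esseen theorem to $S_k$, conditionally on $\xi,\xi',\mathcal E$. Since $\Phi$ is Lipschitz, this gives $\varepsilon R_k=\Phi(z)+O(k^{-1/2})$.

Proposition 4.2 and Taylor's theorem then yield, uniformly in $x$,
$$\delta_k^{\rm na}(x)=\Phi(z)+O(k^{-1/2}),\qquad \delta_k^{\rm ad}(x)=\Phi\Big(z+\frac{\varepsilon\kappa\ln k}{\sqrt{vk}}\Big)+O(k^{-1/2}).$$
The function $\Phi^{-1}$ is Lipschitz near $\delta$, and $x=k\mu-\varepsilon\sqrt{vk}\,z$. Inverting gives the stated expansion of $x_k^{\rm na}$, together with $x_k^{\rm ad}-x_k^{\rm na}=\varepsilon^2\kappa\ln k+O(1)$. Finally, $\varepsilon^2\kappa=(2q_*-1)^2/(8v)$. ∎
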